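# Nonsingular Finite-Time Backstepping Surfaces for Multiple AUV Systems: Two Hops and a Golden-Ratio Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Backstepping formation controllers for autonomous underwater vehicles (AUVs) make the fleet slide on a surface where each velocity equals a virtual control. Saturated thrusters can hold this surface only if the sliding motions have bounded acceleration. This paper studies how fast such motions can converge when the virtual control is continuous, memoryless, and acts axis by axis on relative positions within $r$ hops. A law has exponent $\gamma<1$ if a small error $R$ stays $O(R)$ and vanishes in time $O(R^{1-\gamma})$. First, an explicit law attains exponent $\gamma$ on every leader-rooted directed graph whenever $\gamma+\gamma^2+\dots+\gamma^r\ge1$. Then, this condition is proved necessary on a directed chain: for all laws in the class if $r\le2$, and for those that vanish with the vehicle's own consensus error if $r\ge3$. The two-hop threshold is therefore $(\sqrt5-1)/2$. Finally, on leader-rooted undirected graphs two hops attain the physical limit $1/2$, whereas one hop attains no exponent even on a four-vehicle path.

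## I. Introduction

Teams of AUVs used for survey and inspection have to acquire a formation quickly, from local measurements and with limited thrust. A common design has two layers. A virtual control assigns a velocity to each vehicle, and a sliding mode controller enforces that velocity against the disturbances. The thrusters must then supply the time derivative of the virtual control.

Many fast velocity laws are available. Fractional powers of the consensus error give finite-time consensus [2], and additional higher powers give fixed-time convergence [3], [4]. Van *et al.* [1] use such a law, with fractional exponent $\gamma\in(0,1)$, as the virtual control for AUVs with input saturation. However, its derivative contains a negative power of the error. For a single vehicle, this term is known to stay bounded during sliding when $\gamma>1/2$ [5]. In a network, a moving neighbour can carry a consensus error through zero at nonzero speed, and the single-vehicle argument fails.

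Several methods avoid the singularity by changing the architecture. Nonsingular terminal surfaces can be imposed on the consensus errors and their rates [6], [7], but they do not in general assign velocities locally. Power-integrator and bounded-input designs [8], [9] converge in finite time without holding a velocity surface. Command filtering [10] replaces the virtual control by a filtered copy. The closest design that keeps exact velocity tracking under saturation is that of Wang, Zuo and Wang [11]. It uses a Lipschitz one-hop velocity law and obtains asymptotic consensus.

In summary, these works leave three questions: (i) whether a local finite-time virtual control can have bounded acceleration on a general network, (ii) how much information it needs, and (iii) how small its exponent can be. They are addressed here for continuous, memoryless, axis-wise laws based on relative positions. The results compare with earlier work as follows.

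- The virtual control of [1] needs unbounded thrust arbitrarily close to the formation, for every $\gamma$. On the graph simulated in [1], no one-hop law with bounded acceleration has an exponent below one (Theorem 3).
- In contrast to the law of [11], an $r$-hop law combines bounded acceleration with finite-time convergence on every leader-rooted graph, provided $\gamma+\dots+\gamma^r\ge1$ (Theorem 1).
- In contrast to the single-vehicle threshold $1/2$, this condition is necessary on a directed chain. For $r\ge3$, the proof assumes that each command vanishes with the vehicle's own consensus error (Theorem 4).
- If the links between followers are undirected, two hops recover the optimal exponent $1/2$ (Theorem 2).

Multi-hop information was used to accelerate linear consensus in [12]. The division by a weighted homogeneous norm in Section III follows the idea of quasi-continuous control [13]. The lower bound adapts the commutator manoeuvres behind the ball–box theorem [14] to vector fields that are only continuous.

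## II. Graph Theory, Finite-Time Convergence and Problem Formulation

### A. Graph theory

The followers are $1,\dots,N$ and the leader is $0$. The weight $a_{ij}\ge0$ is positive when follower $i$ receives information from $j\ne i$. Let $\ell(i,j)$ be the least number of links along which information travels from $j$ to $i$, with $\ell(i,i)=0$. The graph is *rooted* if $\ell(i,0)<\infty$ for all $i$, which is assumed throughout. It is *undirected* if $a_{ij}=a_{ji}$ for all followers $i,j$.

Let $H=L+B$, where $L$ is the follower Laplacian and $B=\operatorname{diag}(a_{i0})$. Then $H$ is a nonsingular M-matrix, so $H^{-1}$ is entrywise nonnegative [15]. All norms are maximum norms or the induced matrix norm. Put

$$p=H^{-1}\mathbf 1>0,\qquad h=\|p\|,\qquad \Delta=\|H\|.$$

Since $Hp=\mathbf 1$, we have $\Delta h\ge1$.

### B. Dynamics of the AUVs

As in [1], vehicle $i$ obeys

$$\dot\eta_i=J_i(\eta_i)\upsilon_i,\qquad M_i\dot\upsilon_i+C_i(\upsilon_i)\upsilon_i+D_i(\upsilon_i)\upsilon_i=u_i+d_i. \tag{1}$$

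Let $\eta^d$ be the leader's posture and $\delta_{id}$ the desired constant offset. Fix one of the six axes. Let $x_i$ be that component of $\eta_i-\eta^d-\delta_{id}$, and let $x_0=0$. The consensus errors are

$$\varepsilon_i=\sum_{j=0}^N a_{ij}(x_i-x_j),\qquad \varepsilon=Hx.$$

The sliding variable of [1, Sec. III] is $s_2=\dot\varepsilon-H\alpha=H(\dot x-\alpha)$. The motion on $s_2=0$ is therefore

$$\dot x=\alpha(x). \tag{2}$$

With $\operatorname{sig}^\gamma e=|e|^\gamma\operatorname{sign}e$, the virtual control chosen there is

$$\alpha_i=-k_1\varepsilon_i-k_2\operatorname{sig}^\gamma\varepsilon_i-k_3\operatorname{sig}^\iota\varepsilon_i,\qquad k_1,k_2,k_3>0,\quad 0<\gamma<1<\iota. \tag{3}$$

Suppose that the disturbances and the leader's velocity and acceleration are bounded, and that the desired pitch angles stay away from $\pm\pi/2$. Near the formation, (1) then relates thrust and error acceleration by an affine map which, like its inverse, has bounded coefficients. Hence the sliding motions can be produced by uniformly bounded thrust exactly when their accelerations are uniformly bounded.

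### C. Control objective

**Definition 1.** An *$r$-hop law* is a continuous map $\alpha:\mathbb R^N\to\mathbb R^N$ with $\alpha(0)=0$ such that $\alpha_i$ depends only on the differences $x_i-x_j$ with $\ell(i,j)\le r$. The functions $\alpha_i$ may differ and may be designed with full knowledge of the graph.

- The law is *nonsingular* if there are an open ball $\Omega$ about $0$ and $U>0$ such that $\dot x$ is $U$-Lipschitz in time along every solution segment of (2) in $\Omega$.
- It is *error-gated* if $\alpha_i=0$ whenever $\varepsilon_i=0$. This covers (3) and every law that multiplies $\varepsilon_i$ by a scheduled gain.
- It has *exponent* $\gamma\in(0,1)$ if, for some $C$, every solution with sufficiently small $\|x(0)\|$ satisfies

$$\|x(t)\|\le C\|x(0)\|\ \ (t\ge0),\qquad x(t)=0\ \ \big(t\ge C\|x(0)\|^{1-\gamma}\big). \tag{4}$$

Property (4) follows from the usual estimate $\dot V\le-\chi V^{(1+\gamma)/2}$ with a positive definite quadratic $V$. A smaller exponent means faster final convergence. The objective is the least exponent of a nonsingular $r$-hop law. Uniqueness of solutions is never assumed.

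**Lemma 1.** A nonsingular law cannot have an exponent below $1/2$.

*Proof.* If $x(T)=0$, then $\dot x(T)=0$, so $\|x(0)\|\le UT^2/2$. Compare this with (4) as $x(0)\to0$. ∎

Finally, define

$$w_k=1+\gamma+\dots+\gamma^{k-1},\qquad\text{so that}\qquad w_{k+1}=1+\gamma w_k.$$

Let $\gamma_r$ be the positive root of $\gamma+\dots+\gamma^r=1$. Then $\gamma\ge\gamma_r$ if and only if $\gamma w_r\ge1$.

## III. Nonsingular Finite-Time Virtual Control Design

Two elementary facts are used. A maximum of finitely many locally Lipschitz functions has, almost everywhere, the derivative of a maximal term. A continuous function that is $U$-Lipschitz on each component of an open set, and zero elsewhere, is $U$-Lipschitz.

### A. Directed graphs

Let $r\ge2$, $\gamma_r\le\gamma<1$ and $\kappa>0$. Let $\sigma_j$ be $\varepsilon_j$ clipped to $[-1,1]$. The proposed law is

$$\alpha_i=-\kappa\,\frac{\sigma_i}{\rho_i^{(1-\gamma)w_r}},\qquad \rho_i=\max_{j\ge1,\ \ell(i,j)\le r-1}|\sigma_j|^{1/w_{r-\ell(i,j)}}, \tag{5}$$

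with $\alpha_i=0$ if $\rho_i=0$. Since $|\sigma_i|\le\rho_i^{w_r}\le1$,

$$|\alpha_i|\le\kappa|\sigma_i|^\gamma\le\kappa. \tag{6}$$

Thus (5) is continuous and error-gated, and it uses $r$ hops.

**Step 1: The acceleration.** Fix $i$ and consider times at which $\rho_i>0$. For a follower $j$ with $k=r-\ell(i,j)\ge1$, we claim that almost everywhere

$$|\dot\sigma_j|\le\kappa\Delta\,\rho_i^{\,w_k-1}. \tag{7}$$

For $k=1$ this follows from $\dot\varepsilon=H\alpha$ and (6). For $k\ge2$, every follower $l$ with $H_{jl}\ne0$ has $\ell(i,l)\le r-k+1$, so $|\sigma_l|\le\rho_i^{w_{k-1}}$. By (6), $|\alpha_l|\le\kappa\rho_i^{\gamma w_{k-1}}=\kappa\rho_i^{w_k-1}$, which proves (7).

Applying (7) to a maximal term in (5) gives $|\dot\rho_i|\le\kappa\Delta$. Put $m=(1-\gamma)w_r=1-\gamma^r<1$. Using (7) with $j=i$,

$$|\dot\alpha_i|\le\kappa\Big(\frac{|\dot\sigma_i|}{\rho_i^{m}}+\frac{m|\sigma_i||\dot\rho_i|}{\rho_i^{m+1}}\Big)\le2\kappa^2\Delta\,\rho_i^{\gamma w_r-1}\le2\kappa^2\Delta.$$

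As $\alpha_i=0$ where $\rho_i=0$, the command $\alpha_i$ is $2\kappa^2\Delta$-Lipschitz along the whole solution.

**Step 2: The settling time.** A vehicle with $x_i=\|x\|$ has $\varepsilon_i\ge0$ and hence $\alpha_i\le0$. The negative case is symmetric, so $\|x\|$ is nonincreasing.

Take the Lyapunov function $W=\max_i|x_i|/p_i$. If $x_i=Wp_i>0$, then $\varepsilon_i\ge W(Hp)_i=W$, because the off-diagonal entries of $H$ are nonpositive. Moreover,

$$\rho_i^{w_r}\le\|\sigma\|\le\min\{1,\Delta hW\}\le\Delta h\min\{1,W\}.$$

Together with the symmetric case, this bounds the upper Dini derivative:

$$D^+W\le-\frac{\kappa}{h(\Delta h)^{1-\gamma}}\min\{1,W\}^\gamma .$$

Also $W(0)\le\|\varepsilon(0)\|$, since $H^{-1}\ge0$. Integration yields the following result.

**Theorem 1.** Let $r\ge2$ and $\gamma_r\le\gamma<1$. On every rooted graph, (5) is a nonsingular, error-gated $r$-hop law with exponent $\gamma$. Every solution has speed at most $\kappa$ and acceleration at most $2\kappa^2\Delta$, and it vanishes from the time

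$$T=\frac{h(\Delta h)^{1-\gamma}}{\kappa}\Big(\|\varepsilon(0)\|+\frac{\|\varepsilon(0)\|^{1-\gamma}}{1-\gamma}\Big)$$

onwards.

**Remark 1.** Any positive acceleration budget is met by choosing $\kappa$ small. Appendix A gives a bounded feedback that reaches and holds the surface when (5) is applied on a spanning tree.

### B. Undirected graphs

On an undirected graph, a vehicle can also slow down for the vehicles that follow it. Fix a spanning tree rooted at the leader, with parent map $\pi$. Put $e_i=x_i-x_{\pi(i)}$, $e_0=0$, and

$$\alpha_i=-\kappa\operatorname{sign}(e_i)\min\Big\{\frac{|e_i|}{\varrho_i},\ 2\min_{j:\,\pi(j)=i}\varrho_j\Big\},\qquad \varrho_i=\max\{|e_i|^{1/2},|e_{\pi(i)}|\}. \tag{8}$$

Here $\kappa>0$, $0/0=0$, and an empty minimum is $+\infty$. Since $|\alpha_i|\le\kappa|e_i|^{1/2}$, this is a continuous two-hop law. Every vehicle moves towards its parent, so $\|x\|$ is nonincreasing. Assume $R=\|x(0)\|\le1/2$, so that $|e_i|\le2R\le1$.

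**Step 1: The acceleration.** By (8), $|\alpha_i|\le\kappa\varrho_i$ and $|\dot x_{\pi(i)}|\le2\kappa\varrho_i$. Hence $|\dot e_i|\le3\kappa\varrho_i$. Also $|\dot e_{\pi(i)}|\le2\kappa$. Where $\varrho_i>0$, it follows that

$$|\dot\varrho_i|\le2\kappa,\qquad \Big|\frac{d}{dt}\frac{e_i}{\varrho_i}\Big|\le3\kappa+2\kappa\frac{|e_i|}{\varrho_i^2}\le5\kappa.$$

Both functions are continuous and vanish where $\varrho_i=0$. The command $\alpha_i$ is $-\kappa e_i/\varrho_i$ clipped at a $4\kappa^2$-Lipschitz level, so it is $5\kappa^2$-Lipschitz.

**Step 2: The settling time.** Suppose that all ancestors of $i$ have settled at zero. Then $e_i=x_i$, $\varrho_i=|x_i|^{1/2}$, and $|x_i|$ is nonincreasing. By symmetry, consider the period during which $x_i>0$. Let $j$ range over the $n_i$ children of $i$. We have

$$\dot x_i=-\kappa s,\qquad \dot e_j=\alpha_j+\kappa s,\qquad s=\min\{\sqrt{x_i},\,2\min_j\varrho_j\}>0.$$

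Since $\dot e_j\ge\kappa s>0$ whenever $e_j\le0$, each $e_j$ vanishes at most once. The period thus splits into at most $n_i+1$ intervals on which all signs are constant. On each interval, let $\mu$ be the smallest positive $e_j$, or zero if there is none, and set

$$\Psi=\sqrt\mu-2\sqrt{x_i}-\sum_{j:\,e_j<0}\sqrt{|e_j|}.$$

If $\mu>0$, then $\dot\mu\ge\kappa(s-\sqrt\mu)$. So the first term has derivative at least $-\kappa/2$, and the other terms are nondecreasing. One of three cases holds.

- If $s=\sqrt{x_i}$, the second term has derivative $\kappa$.
- If $s=2\varrho_j$ with $e_j<0$, the term $-\sqrt{|e_j|}$ has derivative at least $\kappa$.
- If $s=2\varrho_j$ with $e_j>0$, then $s\ge2\sqrt\mu$, and the first term has derivative at least $\kappa/2$.

Hence $\dot\Psi\ge\kappa/2$ almost everywhere. The increases of $\Psi$ over all the intervals total at most $(2n_i+1)\sqrt{2R}+2\sqrt R$. Vehicle $i$ therefore settles within $(6n_i+7)\sqrt R/\kappa$. Summing over the tree gives the following result.

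**Theorem 2.** On every rooted undirected graph, (8) is a nonsingular two-hop law with exponent $1/2$, the least value allowed by Lemma 1. If $\|x(0)\|\le1/2$, the acceleration is at most $5\kappa^2$ and the settling time is at most $13N\|x(0)\|^{1/2}/\kappa$.

## IV. Lower Bounds Imposed by Input Saturation

### A. One-hop laws

Let $\alpha$ be a nonsingular one-hop law.

**Step 1: Crossing a zero.** Suppose that $\alpha_i=f(e)$, where $e$ is a linear function of $x$, and that $e=0$ and $\dot e\ne0$ at some point of $\Omega$. Take a solution through that point at $t=0$. For small $|t|$, the value $e(t)$ sweeps a neighbourhood of zero, $|e(t)|$ is comparable to $|t|$, and $|f(e(t))|\le U|t|$. Consequently

$$f(e)=O(|e|)\qquad(e\to0). \tag{9}$$

**Step 2: Functions of the consensus error.** Suppose that $\alpha_i=f_i(\varepsilon_i)$ for all $i$, and that the origin is an isolated equilibrium. Let $i$ receive information from a follower $j$. Take a small state at which $\varepsilon_j$ is the only nonzero consensus error. This state is not an equilibrium, so $\dot\varepsilon_i=-a_{ij}f_j(\varepsilon_j)\ne0$. Thus $f_i$ satisfies (9). If this holds for all $i$, then $\alpha(x)=O(\|x\|)$, and Gronwall's inequality prevents arrival at zero.

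**Step 3: Arbitrary dependence on the neighbours.** Suppose instead that $i$ receives information only from the follower $j$, so that $\alpha_i=f(x_i-x_j)$. Assume (4).

If $\alpha_j$ vanished on $\Omega\cap\{x_i=x_j\}$, we could hold $x_i=x_j=R$ and solve the other equations from $R\mathbf 1$. For small $R>0$, this solution stays in $\Omega$ by the first part of (4) and contradicts the second part. Hence Step 1 applies to $f$.

By (9) and (4), $|\dot x_i|\le C'R$ along solutions from $R\mathbf 1$. Their settling time is at least $1/C'$ for all small $R$, which contradicts (4). This proves the following result.

**Theorem 3.** Let $\alpha$ be a nonsingular one-hop law.

(a) Suppose that every follower receives information from another follower, each $\alpha_i$ is a function of $\varepsilon_i$ alone, and the origin is an isolated equilibrium. Then $\alpha(x)=O(\|x\|)$, and no solution with $x(0)\ne0$ reaches zero in finite time.

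(b) Suppose that some follower has exactly one source of information, and that this source is a follower. Then $\alpha$ has no exponent $\gamma<1$.

In particular, (3) is singular whenever the follower graph is undirected and connected and $N\ge2$.

### B. Multi-hop laws

Consider the directed chain $0\to1\to\dots\to N$ with $N\ge r+1$. Let $\alpha$ be a nonsingular $r$-hop law with exponent $\gamma$, error-gated if $r\ge3$. By Lemma 1, $\gamma\ge1/2$. Suppose, for a contradiction, that

$$\gamma w_r<1. \tag{10}$$

Vehicle $r+1$ cannot see the leader, so its command is unchanged if the leader is fictitiously relocated. We use such relocations to shift vehicles $1,\dots,r$ quickly. The acceleration bound then limits the command that vehicle $r+1$ can have afterwards.

Choose $c_0>0$ so that the ball $\|x\|\le4c_0$ lies in $\Omega$ and (4) applies to initial states in it. Let $\bar v>0$ bound $\|\alpha\|$ on this ball. The function $\alpha_j$ depends only on $x_1,\dots,x_j$. By Peano's theorem, any solution for the first $j$ vehicles can be extended by the remaining vehicles, one at a time. If all initial values are at most $3c_0$ in modulus, the result stays in the ball for $|t|\le t_0=c_0/\bar v$. The acceleration bound therefore applies to these subsystems. Write $g_j(e)=\alpha_j(0,\dots,0,e)$.

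**Step 1: Two properties of the law.** First, there is $K$ such that, for all arguments of modulus at most $3c_0$,

$$|\alpha_j(y,z)-\alpha_j(y,z')|\le K|z-z'|^{1/2},\qquad y\in\mathbb R^{j-1}. \tag{11}$$

To see this, extend one solution through $y$ in two ways, through $z$ and through $z'$. Let $q(t)$ be the difference of the two $j$th components. Then $\dot q$ is $2U$-Lipschitz, and $\dot q=0$ whenever $q=0$.

Suppose that $v=|\dot q(0)|>0$, and put $\theta=\min\{t_0,v/(4U)\}$. On $[-\theta,\theta]$ we have $|\dot q|\ge v/2$, so $q$ has no zero there. Hence $|q(0)|\ge v\theta/2$. Since $v\le2\bar v$, the number $\theta$ is at least a constant multiple of $v$, and (11) follows.

Second, there are $c_1,c_2>0$ such that, for every $j$ and all small $A>0$, some $e^*\in(0,A)$ satisfies

$$|g_j(e)|\ge c_1A^\gamma\qquad\text{whenever }|e-e^*|\le c_2A^{2\gamma}. \tag{12}$$

Indeed, take a solution with $x_1=\dots=x_{j-1}\equiv0$, $x_j(0)=A$ and the other initial values zero. By (4), $x_j$ crosses $(0,A)$ within time $CA^{1-\gamma}$. The mean value theorem gives $e^*$ with $|g_j(e^*)|\ge A^\gamma/C$, and (11) gives (12).

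**Step 2: Manoeuvres.** A *$k$-manoeuvre* is a continuous path $y$ in $\mathbb R^k$ made of finitely many pieces. On each piece,

$$\dot y_j=\pm\alpha_j(y_1-c,\dots,y_j-c),\qquad j=1,\dots,k, \tag{13}$$

with one common sign and one constant $c$, the fictitious leader position. Up to translation and time reversal, each piece solves (2) for the first $k$ vehicles.

A manoeuvre can be reversed. It can be translated by a multiple of $\mathbf 1$, with $c$ translated accordingly. It can also be *lifted* to a $(k+1)$-manoeuvre, by solving (13) for vehicle $k+1$ with the same signs and constants. Lifts start from zero unless stated otherwise.

In what follows, positions and durations tend to zero, and every $c$ tends to $0$ or $c_0$. Thus the lifts exist and Step 1 applies. Implied constants depend only on the law.

By (11), the difference $q$ of two lifts of a manoeuvre of duration $\tau$ obeys $|\dot q|\le K|q|^{1/2}$. Hence

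$$|q(\tau)|=O(|q(0)|+\tau^2). \tag{14}$$

If the law is error-gated, (11) also gives $|\dot y_j|\le K|y_j-y_{j-1}|^{1/2}$ for $j\ge2$. For a manoeuvre starting at $0$, the excursions $E_j=\max_t|y_j(t)|$ then satisfy $E_1\le\bar v\tau$ and $E_j\le K\tau(E_j+E_{j-1})^{1/2}$. So $E_j=O(\tau^2+\tau E_{j-1}^{1/2})$, and induction yields

$$E_j=O(\tau^{\lambda_j}),\qquad\lambda_j=2-2^{1-j}. \tag{15}$$

**Step 3: Shifting the first $r$ vehicles.** We prove the following claim for $k=1,\dots,r$.

*For every small $b\ne0$, there is a $k$-manoeuvre from $0$ to $b\mathbf 1$ of duration $O(|b|^{1/w_k})$.*

For $k=1$, (4) implies $\alpha_1(-c_0)\ne0$. One piece with $c=c_0$ and the appropriate sign suffices.

Assume the claim for some $k<r$. By (10), $\gamma w_k+\gamma^{k+1}=\gamma w_{k+1}<1$. Together with $\gamma\ge1/2$, this gives

$$w_k\le2\gamma w_k<\lambda_{k+1},\qquad 2\gamma w_k<w_{k+1}<2. \tag{16}$$

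Set $\tau=|b|^{1/w_{k+1}}$ and $A=\tau^{w_k}$, so that $|b|=\tau A^\gamma$. Take $e^*$ from (12) with $j=k+1$. We need two $(k+1)$-manoeuvres from $0$, each of duration $O(\tau)$:

- $Q$, which ends at $(b\mathbf 1,\,b+q)$ with $q=O(|b|)$;
- $P$, which ends at some $(a\mathbf 1,\,a+e)$ with $e-e^*=o(A^{2\gamma})$.

*Error-gated laws.* Let $Q$ be a lift of the $k$-manoeuvre to $b\mathbf 1$. By (15) and (16), vehicle $k+1$ moves by $O(|b|^{\lambda_{k+1}/w_k})=O(|b|)$. Let $P$ be a lift of the $k$-manoeuvre to $-e^*\mathbf 1$. Its duration is $O(\tau)$, and vehicle $k+1$ moves by $O(\tau^{\lambda_{k+1}})=o(A^{2\gamma})$. Both requirements hold.

*Other laws.* Here $r=2$ and $k=1$. Take a solution of (13) for two vehicles, with $c=c_0$ and $y(0)=0$, for small times of both signs. Then $\dot y_1(0)\ne0$, and nonsingularity gives $y_2-y_1=\nu t+O(t^2)$ for some $\nu$. Stopping at $y_1=b$ gives $Q$. If $\nu\ne0$, stopping at $y_2-y_1=e^*$ gives $P$.

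If $\nu=0$, then $q=O(b^2)$. By (4), one further piece with $c=b$ removes this offset in time $O(|b|^{2-2\gamma})$. This is $O(\tau)$, because (10) implies $2(1-\gamma^2)>1$. So the claim holds in this subcase without $P$.

*Removing the offset $q$.* Lift the first $k$ components of $P$ again, now from the initial value $q$. This gives a manoeuvre $P'$ from $(0,\dots,0,q)$ to $(a\mathbf 1,\,a+e')$. By (14) and (16),

$$|e'-e|=O(|b|+\tau^2)=O(|b|)=o(A^{2\gamma}).$$

Both $e$ and $e'$ therefore lie in the interval of (12). Use a piece with $c=a$ on which the first $k$ vehicles rest at $a$. The last offset follows $\pm g_{k+1}$ and moves from $e'$ to $e$ in time $O(|b|/A^\gamma)=O(\tau)$.

Running $P'$, this piece, and the reverse of $P$ leads from $(0,\dots,0,q)$ to $0$. Translate this manoeuvre by $b\mathbf 1$ and append it to $Q$. The result leads from $0$ to $b\mathbf 1$ in time $O(\tau)$, which proves the claim.

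**Step 4: The command of vehicle $r+1$.** For small $A$, take $e^*$ from (12) with $j=r+1$. Step 3 gives an $r$-manoeuvre from $0$ to $-e^*\mathbf 1$ of duration $\tau=O(A^{1/w_r})$. Let $y$ be a lift of it.

The function $\alpha_{r+1}$ depends only on differences among vehicles $1,\dots,r+1$. Hence $v(t)=\alpha_{r+1}(y(t)-c\mathbf 1)$ does not depend on $c$ and is continuous across the pieces. It is $U$-Lipschitz on each piece, and $v(0)=0$. Thus $|v(\tau)|\le U\tau$, and $z=y_{r+1}(\tau)$ satisfies $|z|\le U\tau^2/2$.

Since $v(\tau)=g_{r+1}(e^*+z)$, (11) and (12) give

$$c_1A^\gamma\le|g_{r+1}(e^*)|\le U\tau+K|z|^{1/2}=O(A^{1/w_r}).$$

As $A\to0$, this contradicts (10). The lower bound follows.

**Theorem 4.** On the directed chain with at least $r+1$ followers, let a nonsingular $r$-hop law have exponent $\gamma$. If $r\ge3$, assume also that it is error-gated. Then

$$\gamma+\gamma^2+\dots+\gamma^r\ge1.$$

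## V. Results and Discussions

Table I collects Theorems 1–4 and Lemma 1. Each numerical entry is attained. The values $\gamma_r$ decrease to $1/2$ but never reach it.

**Table I.** Least exponent that nonsingular $r$-hop laws can guarantee on every graph of the class.

| Graphs | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| Rooted, directed | none | $(\sqrt5-1)/2\approx0.618$ | $\gamma_r$ among error-gated laws ($\gamma_3\approx0.544$, $\gamma_4\approx0.519$) |
| Rooted, undirected | none | $1/2$ | $1/2$ |

The example of [1] is an undirected path of four vehicles with unit weights, whose first vehicle receives the leader's signal. It uses $\gamma=5/7$ and $k_2=0.4$. Start on the sliding surface at $x=R\mathbf 1$, which is the correct shape displaced by any $R>0$. Then $\varepsilon(0)=(R,0,0,0)$ and $\dot\varepsilon_2(0)=v_0$, where $v_0=|\alpha_1(R\mathbf 1)|>0$. The law (3) demands

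$$\ddot x_2(t)\sim-\tfrac27\,v_0^{5/7}\,t^{-2/7}\qquad(t\downarrow0).$$

No finite thrust keeps this motion on the surface.

The exponent $5/7$ can nevertheless be kept, since $5/7+25/49>1$. For $r=2$, (5) becomes

$$\alpha_i=-\kappa\,\frac{\sigma_i}{\max\big\{|\sigma_i|,\ \max_{j}|\sigma_j|^{12/7}\big\}^{2/7}},$$

where $j$ ranges over the neighbouring followers. For $|\varepsilon_i|\le1$ and $\kappa=k_2$, this equals the fractional term of (3) unless $|\sigma_i|<|\sigma_j|^{12/7}$ for some neighbour. Here $\Delta=4$, so with $\kappa=0.4$ every sliding motion has acceleration at most $1.28$.

The lower bounds concern exact sliding on (2) for the laws of Definition 1. They do not cover laws with memory, a clock, or coupling between axes. They also do not exclude finite-time convergence by controllers that leave the surface or use other architectures [6]–[9], or convergence to a residual set.

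## VI. Conclusion

For continuous, memoryless, axis-wise virtual controls, bounded thrust ties the attainable finite-time exponent to the range of relative information. One hop gives no exponent on the path studied in [1]. Two hops give exactly $(\sqrt5-1)/2$ in the worst case over rooted directed graphs, and $1/2$ on rooted undirected graphs. With $r$ hops, the worst-case limit for error-gated laws is the root of $\gamma+\dots+\gamma^r=1$.

It remains open whether laws that are not error-gated can improve on $\gamma_r$ when $r\ge3$, and whether coupling the six axes can lower the thresholds.

## Appendix A: A Bounded Controller That Holds the Surface

Apply (5), with the parameters of Theorem 1, on an acyclic rooted graph such as a spanning tree. Assume that each vehicle knows its velocity error $\dot x_i$. Assume also that, after the known terms of (1) and the leader's acceleration are compensated, the thrust suffices to impose

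$$\ddot x_i=-\beta\operatorname{sign}\big(\dot x_i-\alpha_i(x)\big)+\tilde d_i(t),\qquad|\tilde d_i|\le\bar d,\quad\beta>\bar d+2\kappa^2\Delta.$$

Put $T_0=(\|\dot x(0)\|+2\kappa)/(\beta-\bar d)$. We show that every Filippov solution satisfies (2) for $t\ge NT_0$.

Number the vehicles so that each receives information only from earlier ones. By (6), $|\dot x_i|\le\max\{\|\dot x(0)\|,\kappa\}$ at all times. Suppose that vehicles $1,\dots,i-1$ already slide permanently, and let $s=\dot x_i-\alpha_i$. While $s>0$, we have $\dot x_i>-\kappa$ and $\ddot x_i\le-(\beta-\bar d)$. The case $s<0$ is symmetric, so $s$ vanishes within time $T_0$.

Suppose next that $s(t_1)=0$ and $s>0$ on $(t_1,t_2]$. Let $z$ solve $\dot z=\alpha_i(x_1,\dots,x_{i-1},z)$ with $z(t_1)=x_i(t_1)$. Theorem 1 for the first $i$ vehicles gives $\ddot z\ge-2\kappa^2\Delta>\ddot x_i$ almost everywhere. Hence $\dot x_i<\dot z$ and $x_i<z$ on $(t_1,t_2]$.

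On an acyclic graph, $\alpha_i=-\kappa\sigma_i/\max\{|\sigma_i|,\omega\}^{1-\gamma}$ with $\omega\ge0$ independent of $x_i$. So $\alpha_i$ is nonincreasing in $x_i$, and $\alpha_i(x)\ge\dot z>\dot x_i$. This contradicts $s>0$. Negative excursions are excluded in the same way. Induction on $i$ proves the assertion, and Theorem 1 then gives exact formation in finite time.

## References

[1] M. Van, Y. Sun, S. McIlvanna, M.-N. Nguyen, F. Zocco, Z. Liu and H.-C. Wang, "Distributed fixed-time consensus control for multiple AUV systems with input saturations," arXiv:2302.14162, 2023.

[2] L. Wang and F. Xiao, "Finite-time consensus problems for networks of dynamic agents," *IEEE Trans. Autom. Control*, vol. 55, 2010; arXiv:math/0701724.

[3] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] R. Aldana-López, D. Gómez-Gutiérrez, M. Defoort, J. D. Sánchez-Torres and A. J. Muñoz-Vázquez, "A class of robust consensus algorithms with predefined-time convergence under switching topologies," *Int. J. Robust Nonlinear Control*, 2019; arXiv:1812.07545.

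[5] Y. Feng, X. Yu and Z. Man, "Non-singular terminal sliding mode control of rigid manipulators," *Automatica*, vol. 38, 2002.

[6] S. Khoo, L. Xie and Z. Man, "Robust finite-time consensus tracking algorithm for multirobot systems," *IEEE/ASME Trans. Mechatronics*, vol. 14, 2009.

[7] Z. Zuo, "Nonsingular fixed-time consensus tracking for second-order multi-agent networks," *Automatica*, vol. 54, pp. 305–309, 2015.

[8] S. Li, H. Du and X. Lin, "Finite-time consensus algorithm for multi-agent systems with double-integrator dynamics," *Automatica*, vol. 47, 2011.

[9] X. Lu, S. Chen and J. Lü, "Finite-time tracking for double-integrator multi-agent systems with bounded control input," *IET Control Theory Appl.*, vol. 7, pp. 1562–1573, 2013.

[10] J. Yu, P. Shi and L. Zhao, "Finite-time command filtered backstepping control for a class of nonlinear systems," *Automatica*, vol. 92, 2018.

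[11] G. Wang, Z. Zuo and C. Wang, "Robust consensus control of second-order uncertain multiagent systems with velocity and input constraints (extended version)," arXiv:2303.00505, 2023.

[12] Z. Jin and R. M. Murray, "Multi-hop relay protocols for fast consensus seeking," in *Proc. IEEE Conf. Decision and Control*, 2006.

[13] A. Levant, "Quasi-continuous high-order sliding-mode controllers," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[14] A. Nagel, E. M. Stein and S. Wainger, "Balls and metrics defined by vector fields I: Basic properties," *Acta Math.*, vol. 155, 1985.

[15] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
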